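# Sub-Problems Replace Depth: Fixed-Depth SQAOA Attains the SDP Ratio for Correlation Clustering on High-Degree Regular Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sub-Problem Quantum Alternating Operator Ansatz (SQAOA) clusters a graph by repeatedly running a QAOA circuit and removing the nodes measured as 0. We ask whether the number of these sub-problems can substitute for their depth, and show that it can on graphs of high degree. For generic node weights, a depth depending only on ε, and random parameters that do not depend on the instance, SQAOA has expected approximation ratio α\* − ε on every regular instance with n nodes and degree at least (ln n)⁹, for large n. Here, α\* ≥ 0.7666 is the integrality ratio of the semidefinite relaxation of maximum agreement correlation clustering. Polylogarithmically many sub-problems suffice. On dense instances, the ratio is 1 − ε. Conversely, if depth times number of sub-problems is at most ln n/(6 ln Δ), instance-independent parameters achieve only 1/2 + o(1) on some Δ-regular instances of large degree, for any weights and any fixed nucleus threshold. The construction uses the removal of nodes as write-once memory.

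## 1. Introduction

The Quantum Alternating Operator Ansatz (QAOA) (Farhi et al., 2014; Hadfield et al., 2019) is local: At depth p, its behavior on an edge depends only on the part of the instance within distance p. This limits its worst-case performance. For max-cut on regular graphs of large degree, its approximation ratio at any fixed depth is essentially that of random guessing (Farhi et al., 2020).

Naumann et al. (2025) introduce the Sub-Problem Quantum Alternating Operator Ansatz (SQAOA) for correlation clustering. It runs up to n − 1 QAOA circuits, each on the nodes that previous circuits have left undecided. They prove that optimal solutions can be reached as p → ∞. Their experiments use p ≤ 3 and at most 10 nodes, and they leave lower bounds on the approximation ratio open.

SQAOA thus has two resources, the depth and the number of sub-problems. This article asks whether the second can replace the first. The obstacle is that almost nothing passes from one sub-problem to the next. All qubits are reset, no expectation value is evaluated, and no cost is updated. Only the set of undecided nodes remains. This set can only shrink, and a removed node looks like one that never existed.

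We require that the parameters do not depend on the instance. Otherwise, for generic node weights, the parameters could simply encode an optimal clustering. For every ε > 0 and large n, we show:

- For generic node weights, random parameters of a depth p(ε) achieve the expected ratio α\* − ε on all regular instances of a given degree Δ ≥ (ln n)⁹, using O((ln n)⁷) sub-problems (Theorem 5.5). Under the Unique Games Conjecture, α\* is the best ratio that a polynomial-time algorithm can guarantee for the weighted problem (Remark 5.8).
- For the same weights, a depth p(ε) and O(ln n) sub-problems give an expected additive error of at most εn² on every instance (Theorem 5.6). This yields an approximation scheme on dense graphs, including the two families benchmarked by Naumann et al. (2025).
- With depth p and l sub-problems such that pl ≤ ln n/(6 ln Δ), the worst-case ratio on Δ-regular instances is 1/2 + O(√(ln Δ/Δ)). This holds for any weights, even n and nucleus thresholds t ≥ 1/Δ (Theorem 5.7).

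By the third result, the gain in the first is due to the sub-problems. The constant p(ε) is large, and we claim no quantum advantage, since the ansatz is made to carry out a classical computation.

## 2. Related Work

Bansal et al. (2004) give an approximation scheme for maximizing agreements on complete graphs. On general graphs, Swamy (2004) achieves 0.7666 by semidefinite programming. García-Soriano & Miyauchi (2026) improve on this. They also show that beating the integrality ratio of the relaxation with all inner products non-negative is Unique-Games-hard. Our guarantee is stated in terms of an integrality ratio, so it inherits every rounding bound that is proved edge by edge.

For multi-level QAOA, Weggemans et al. (2022) prove a ratio of 0.6367 on 3-regular graphs. Locality obstructions for QAOA are due to Bravyi et al. (2020) and Farhi et al. (2020). Theorem 5.7 adapts the argument of the latter to sub-problems and nucleus sampling.

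Known ways around locality add something to the circuit. Recursive QAOA (Bravyi et al., 2020) estimates correlations and rewrites the instance classically. Warm starts (Egger et al., 2021) load a classically computed solution of the relaxation. Kumar & Tahir (2026) add long-range couplings. We are not aware of an earlier result in which fixed-depth circuits and node removal alone, with instance-independent parameters, reach a semidefinite programming guarantee.

Our proof borrows several ideas:

- refocusing of Ising couplings (Leung et al., 2000) and computation by commutators (Barrington, 1989);
- computation without erasure (Wang, 1957) and isolation by random parities (Valiant & Vazirani, 1986);
- batchwise extension of a labeled sample (Goldreich et al., 1998);
- matrix multiplicative weights (Arora & Kale, 2007);
- the correspondence between integrality gaps and rounding (Feige & Schechtman, 2002; Raghavendra & Steurer, 2009).

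What is new is that SQAOA can build and use a reliable memory inside an unknown instance.

## 3. Preliminaries

We write [P] for the indicator of a statement P, and X, Y, Z, H for the Pauli and Hadamard gates. For a set S of nodes, X_S is the product of X_u over u ∈ S.

**Correlation Clustering** An instance is a graph G = (V, E) on V = {1, …, n} with costs c_{uv} ∈ {+1, −1}. We set c_{uv} = 0 for non-edges and write E⁻ for the set of negative edges. A labeling λ of the nodes has

$$\operatorname{agr}_G(\lambda)=|E^-|+\sum_{uv\in E}c_{uv}[\lambda(u)=\lambda(v)]$$

agreements. The maximum is OPT(G) ≥ |E|/2.

Let val₊₁(r) = r and val₋₁(r) = 1 − r. For an instance with edge weights ω_e ≥ 0, possibly with parallel edges, let SDP be the maximum of Σ_{e=uv} ω_e val_{c_e}(A_{uv}). The maximum is over positive semidefinite matrices A with unit diagonal and A_{uv} ≥ 0 on all edges. We define

$$\alpha^*=\inf \mathrm{OPT}/\mathrm{SDP}$$

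over all weighted instances. Allowing loops does not change α\*. The rounding of Swamy (2004) satisfies each edge with A_{uv} ≥ 0 with probability at least 0.7666 times its value. Thus, α\* ≥ 0.7666.

**Sub-Problem Quantum Alternating Operator Ansatz** Fix node weights w ∈ ℝ^V. Initially, all nodes are undecided. A sub-problem prepares |+⟩ on the undecided nodes and applies p layers

$$e^{-i\beta\sum_u X_u}\;e^{-i\gamma_1\sum_{uv}c_{uv}Z_uZ_v}\;e^{-i\gamma_2\sum_u w_uZ_u},$$

each with its own parameters. The sums range over the subgraph of undecided nodes. All qubits are then measured. The nodes with outcome 0 form a new cluster and are removed. Nodes that remain after the last sub-problem form one more cluster.

With nucleus threshold t ∈ (0, 1], each measurement is conditioned on the most probable outcomes, taken in order until their mass reaches t.

A *schedule* lists the parameters of all sub-problems. A random schedule is *oblivious* if its distribution depends only on n, w and a degree bound Δ. Expectations are over the schedule and the measurements.

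We call w *generic* if its entries are linearly independent over ℚ, or if w_u = n^{3u}. Almost every w is generic, and generic weights have distinct squares, as Naumann et al. (2025) require. The weights w_u = u of their experiments are not generic.

## 4. Computing with Decided Nodes

In this section, we construct the schedule. Firstly, we describe removal rules that one sub-problem can execute. Secondly, we use these rules to equip a random sample of nodes with memory and to run a program on the sample. Thirdly, we extend the labels of the sample to the graph.

**Queries** A *query* f has a target S ⊆ V and assigns a bit f(u) to each undecided u ∈ S. Queries are formed by three rules.

- (Q1) For a fixed set S′, the bit [u ∈ S′] is a query.
- (Q2) Negations and conjunctions of queries with target S are queries with target S.
- (Q3) Let g be a query with target T, and let S be disjoint from every target occurring in g, including T. For integers h and b ≥ 1,

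$$f(u)=[s(u)\equiv h \bmod 2^b],\qquad s(u)=\sum_{v\in T\text{ undecided}}c_{uv}\,g(v),$$

is a query with target S. We call T a *source*.

The size of a query is the number of rule applications, where (Q3) counts b times. To *execute* f is to remove exactly the nodes with f(u) = 1. We write par_T(u) for the parity of the number of undecided neighbors of u in T. It is a query on any target disjoint from T.

**Programs** A *network* is a signed graph on a subset of V whose nodes are divided into J groups. Adjacent nodes lie in different groups, and no node has two neighbors in the same group.

A *program* of length R computes bits 1, …, R at every node of a network. Instruction i defines bit i in one of three ways:

1. as a prescribed function of the name and group of the node;
2. as the NAND of two earlier bits of the node;
3. for given j, σ and i′ < i, as the indicator that the node has a neighbor in group j, joined by an edge of cost σ, whose bit i′ is 1.

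The last bits encode a label in {1, …, k}. A program may be random, independently of the network.

**Memory** Fix constants k, m, K, J and b with 2^b ≥ K². Let (ln n)⁹ ≤ Δ ≤ n and ρ = K/Δ, and let Π be a program of length R ≤ (ln n)⁶.

Each node independently joins the set W of *workers* with probability ρ. Each worker joins a uniformly random group W_j. Each other node independently joins at most one of the sets M_{j,i} with j ≤ J and i ≤ R, each with probability (ln n)²/Δ. The union M of these sets has expected size at most Jn/ln n. Bit i of a worker u ∈ W_j will be stored as par_{M_{j,i}}(u).

For disjoint sets S and T, a *collision test* of S against T repeats the following ⌈30 ln n⌉ times. Draw uniformly random subsets B, B′ ⊆ T, and remove every u ∈ S with

$$\operatorname{par}_{B\cap B'}(u)\ne\operatorname{par}_B(u)\operatorname{par}_{B'}(u).$$

These tests will ensure that a node of M_{j,i} has at most one undecided neighbor in W_j, which we call its *owner*. Such a node evaluates a query g at its owner by (Q3) with T = W_j and b = h = 1.

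**Extension** Let W\* be the set of workers that survive Step 4 of Algorithm 1. Let 𝒩 be the graph on W\* formed by the edges between different groups. Let λ be the label read from the stored bits after Step 5, with λ = 1 on W ∖ W\* and for invalid encodings.

Independently of all previous choices, split V uniformly at random into batches V₁, …, V_m. Also draw a second sample W′ containing each node with probability ρ, and set W″ = W′ ∖ (W ∪ M). We define labels μ batch by batch. For u ∈ V_i and a ≤ k, let

$$s_a(u)=\sum_{v\in W''\cap V_{<i}}c_{uv}[\mu(v)=a]+\sum_{v\in W^*\cap V_{>i}}c_{uv}[\lambda(v)=a].\tag{1}$$

Let ŝ_a(u) be the residue of s_a(u) modulo 2^b in (−2^{b−1}, 2^{b−1}]. Then μ(u) is the least a that maximizes ŝ_a(u).

**Algorithm 1** Oblivious schedule

1. For all j ≠ j′, run the collision test of W_j against W_{j′}.
2. For all j, i, run the collision test of M_{j,i} against W_j.
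3. For all j, i, repeat ⌈30 ln n⌉ times: Draw a uniformly random B ⊆ M_{j,i}, and remove the nodes of B whose owner u has par_{M_{j,i}∖B}(u) = 1.
4. For all j, i, remove the workers u ∈ W_j with par_{M_{j,i}}(u) = 0.
5. For i = 1, …, R and all j, remove the nodes of M_{j,i} whose owner obtains 0 from instruction i of Π.
6. For a = 1, …, k, remove the nodes u ∉ W ∪ W′ ∪ M with μ(u) = a.

Every removal is one query of size bounded in terms of k, m, J and b:

- In Step 5, an instruction of type 3 uses (Q3) modulo 4. This distinguishes the three possible sums −1, 0 and 1. The nested targets M_{j,i}, W_j, W_{j′} and M_{j′,i′} are disjoint. For j′ = j, the bit is simply 0.
- In Step 6, the bit [λ(v) = a] is a Boolean function of group memberships and of boundedly many parities. The bit [μ(u) = a] is obtained by unfolding (1), with one source per batch and the sums added modulo 2^b. A target W″ ∩ V_i uses only sources in V_{<i}, W and M, so the disjointness condition holds.

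In total, there are O(R ln n) queries. None of them depends on the instance.

## 5. Evaluation

In this section, we prove the guarantees for Algorithm 1 and then show that many sub-problems are necessary. The four lemmata are proved in Appendix A.

**Lemma 5.1.** *Let w be generic. For every bound on the size of a query, there is a depth p with the following property. Each query of that size is executed by one sub-problem with probability 1 − O(n⁻²), for every threshold t and large n. The parameters depend neither on the instance nor on the set of undecided nodes.*

The next two lemmata concern the *ideal run*, in which all queries are executed without error, on an instance of maximum degree at most Δ.

**Lemma 5.2.** *Fix θ > 0 and K ≥ 1. For all sufficiently large J, and then all sufficiently large n:*

*(i) Except on an event of probability at most n⁻⁵ that is independent of Π, the graph 𝒩 is a network and λ is the output of Π on it.*

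*(ii) The expected sum of the degrees of the nodes in W ∖ W\* is at most θρnΔ.*

*(iii) The expected number of edges of G[W] that are not in 𝒩 is at most 2θρ²nΔ.*

**Lemma 5.3.** *In the setting of Lemma 5.2, the expected number of agreements of the ideal run is at least*

$$\rho^{-2}\,\mathbb E\operatorname{agr}_{G[W]}(\lambda)-O\!\left(\frac1m+\frac{m^2k}{\sqrt K}+m\theta\right)n\Delta-o(n\Delta),$$

*where the constant in O(·) is absolute.*

**Lemma 5.4.** *For every η > 0, there is a k such that the following holds for every J and all sufficiently large n. Some random program of length at most (ln n)⁶ with k labels has at least (α\* − η) OPT(𝒩) − 4N expected agreements on every network 𝒩 with J groups and N nodes.*

**Theorem 5.5.** *For every ε > 0, there is a depth p such that the following holds for all sufficiently large n, all generic w and all Δ with (ln n)⁹ ≤ Δ ≤ n. There is an oblivious schedule with O((ln n)⁷) sub-problems whose expected number of agreements is at least*

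$$\alpha^*\,\mathrm{OPT}(G)-\varepsilon n\Delta$$

*for every instance G of maximum degree at most Δ and every threshold t. On Δ-regular instances, the expected approximation ratio is at least α\* − 4ε.*

*Proof.* Choose the constants in the following order:

1. η small in terms of ε, and k by Lemma 5.4;
2. m large, then K large, then θ small, so that 4/K, 2θ and the term O(·) of Lemma 5.3 are each at most ε/8;
3. J by Lemma 5.2.

Run Algorithm 1 with the program of Lemma 5.4. Restricting an optimal clustering of G to 𝒩 and applying Lemma 5.2(iii) gives

$$\mathbb E\,\mathrm{OPT}(\mathcal N)\ge\rho^2\,\mathrm{OPT}(G)-2\theta\rho^2n\Delta.\tag{2}$$

On the event that 𝒩 is a network, agr_{G[W]}(λ) ≥ agr_𝒩(λ). Further, 𝔼|W| = ρn. Lemmata 5.2(i) and 5.4 thus yield

$$\rho^{-2}\,\mathbb E\operatorname{agr}_{G[W]}(\lambda)\ge(\alpha^*-\eta)\mathrm{OPT}(G)-2\theta n\Delta-\frac{4n\Delta}{K}-o(1).$$

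By Lemma 5.3, the ideal run has the claimed value with a slack of εnΔ/4. By Lemma 5.1, a depth depending only on the constants reproduces the ideal run with probability 1 − o(1). Finally, OPT(G) ≥ nΔ/4 on Δ-regular instances. ∎

**Theorem 5.6.** *For every ε > 0, there is a depth p such that, for all sufficiently large n and all generic w, some oblivious schedule with O(ln n) sub-problems has at least OPT(G) − εn² expected agreements on every instance G and for every threshold t.*

*Proof.* Let Δ = n. We use a program whose length depends only on J and k. Suppose that all workers lie in distinct groups. In J rounds of forwarding, every node of 𝒩 learns the cost matrix of its component, indexed by groups. It then looks up its label in a fixed optimal k-labeling of that matrix. Merging the clusters of an optimal clustering randomly into k labels shows that this achieves at least (1 − 1/k) OPT(𝒩).

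Conditioned on two given nodes being workers, some two workers share a group with probability O(K²/J). Hence, this event costs at most O(K²/J)ρ²|E| agreements in expectation. Choose k large, then m, K, θ and J as before, with J also large compared to K²/ε. The claim follows from (2) and Lemmata 5.1–5.3. ∎

**Theorem 5.7.** *Let n be even, Δ ≥ 3, t ≥ 1/Δ and w arbitrary. Consider an oblivious schedule with l ≥ 1 sub-problems of depth p ≥ 1 such that pl ≤ ln n/(6 ln Δ). There is a Δ-regular instance with OPT = |E| on which its expected approximation ratio is at most*

$$\frac12+\sqrt{\frac{\ln(\Delta+1)}{\Delta}}+\frac1\Delta.$$

*Proof.* Let r = pl. For every even n ≥ 4Δ^{g−2}, there is a Δ-regular graph on n nodes with girth at least g (Erdős & Sachs, 1963). Since n ≥ Δ^{6r}, we can take g = 2r + 2. Draw independent uniform signs σ_u and set c_{uv} = σ_uσ_v. Then OPT = |E|. We fix the schedule and first let t = 1.

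Defer all measurements by giving each node one qubit per sub-problem, and controlling each gate on the earlier qubits of the nodes involved. The result has r layers of commuting edge gates, and all other gates act within a node. Whether uv is an agreement therefore depends only on nodes within distance r of the edge, and on a tree of edges among them.

On a tree, the costs are independent and uniform. The expected number of agreements is thus the same as when all costs are independent and uniform.

In that model, the expected optimum is small. Clusters can be assumed connected, and spanning forests show that there are at most (Δ + 1)ⁿ such clusterings. The agreements of each are binomial with parameters |E| and 1/2. The expected maximum is therefore at most

$$\frac{|E|}2+\sqrt{\frac{|E|\,n\ln(\Delta+1)}2}=|E|\left(\frac12+\sqrt{\frac{\ln(\Delta+1)}\Delta}\right).$$

It remains to account for t. In the planted model, the agreement indicators of edges at distance greater than 2r are independent. Each edge has at most 2Δ^{2r+1} edges within that distance. So the fraction of agreements has variance at most Δ^{2r}/n.

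Nucleus sampling multiplies the probability of each run by at most t^{−l} ≤ Δ^r. It therefore raises the expected fraction by at most Δ^{2r}/√n ≤ 1/Δ. Averaging over the schedule shows that some choice of σ satisfies the bound. ∎

For Δ = ⌈(ln n)⁹⌉, a fixed depth and a fixed threshold, Ω(ln n/ln ln n) sub-problems are thus necessary to exceed 1/2 by a constant. For generic weights, O((ln n)⁷) suffice to reach α\* − ε.

**Remark 5.8.** Beating α\* on weighted instances is Unique-Games-hard. This is the analogue, for our relaxation, of the result of García-Soriano & Miyauchi (2026).

Take an instance of total weight 1 with OPT ≤ (α\* + η) SDP, and unit vectors z_u realizing an optimal matrix A. Let b₀ be a unit vector orthogonal to all other vectors used, and set

$$b_{u,a}=b_0/k+k^{-1/2}\,z_u\otimes(e_a-\mathbf 1/k).$$

Then ⟨b_{u,a}, b_{v,a′}⟩ = (1 − A_{uv})/k² + A_{uv}[a = a′]/k. These vectors are feasible for the basic relaxation of the k-label problem and have value at least SDP − 1/k. By Raghavendra (2008), it is Unique-Games-hard to distinguish k-label optimum at least SDP − 1/k − η from at most OPT + η. The k-label optimum is within 1/k of the unrestricted one. Now let k → ∞ and η → 0.

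## 6. Conclusion

We show that the locality barrier of QAOA does not apply to SQAOA once it has polylogarithmically many sub-problems. With generic weights and oblivious parameters, a fixed depth attains the semidefinite programming ratio up to ε on regular graphs of degree at least (ln n)⁹, and the ratio 1 − ε on dense graphs. In the constructed schedule, each measurement is almost deterministic. So for any fixed t < 1 and large n, every nucleus along the ideal run consists of a single state.

Two questions remain open. Firstly, our memory needs polylogarithmically many neighbors per worker, and we do not know the ratio of fixed-depth SQAOA on graphs of large constant degree. Secondly, we do not know whether the same guarantees hold for w_u = u or for very small depths.

## References

Achlioptas, D. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *J. Comput. Syst. Sci.*, 2003.

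Arora, S. and Kale, S. A combinatorial, primal-dual approach to semidefinite programs. *STOC*, 2007.

Bansal, N., Blum, A., and Chawla, S. Correlation clustering. *Machine Learning*, 2004.

Barrington, D. A. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *J. Comput. Syst. Sci.*, 1989.

Bravyi, S., Kliesch, A., Koenig, R., and Tang, E. Obstacles to variational quantum optimization from symmetry protection. *Phys. Rev. Lett.*, 2020.

Egger, D. J., Mareček, J., and Woerner, S. Warm-starting quantum optimization. *Quantum*, 2021.

Erdős, P. and Sachs, H. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Univ. Halle*, 1963.

Farhi, E., Goldstone, J., and Gutmann, S. A quantum approximate optimization algorithm. arXiv:1411.4028, 2014.

Farhi, E., Gamarnik, D., and Gutmann, S. The quantum approximate optimization algorithm needs to see the whole graph: Worst case examples. arXiv:2005.08747, 2020.

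Feige, U. and Schechtman, G. On the optimality of the random hyperplane rounding technique for MAX CUT. *Random Struct. Algorithms*, 2002.

García-Soriano, D. and Miyauchi, A. Hermite brings a laptop: Analyzing Frieze–Jerrum rounding yields improved approximations for clustering problems. arXiv:2609.35453, 2026.

Goldreich, O., Goldwasser, S., and Ron, D. Property testing and its connection to learning and approximation. *J. ACM*, 1998.

Hadfield, S., et al. From the quantum approximate optimization algorithm to a quantum alternating operator ansatz. *Algorithms*, 2019.

Kumar, M. and Tahir, Y. Dealing with locality in QAOA. arXiv:2606.14447, 2026.

Leung, D. W., Chuang, I. L., Yamaguchi, F., and Yamamoto, Y. Efficient implementation of coupled logic gates for quantum computation. *Phys. Rev. A*, 2000.

Maurer, A. A vector-contraction inequality for Rademacher complexities. arXiv:1605.00251, 2016.

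Naumann, L. F., Irmai, J., and Andres, B. A sub-problem quantum alternating operator ansatz for correlation clustering. *ICML*, 2025.

Raghavendra, P. Optimal algorithms and inapproximability results for every CSP? *STOC*, 2008.

Raghavendra, P. and Steurer, D. How to round any CSP. *FOCS*, 2009.

Swamy, C. Correlation clustering: Maximizing agreements via semidefinite programming. *SODA*, 2004.

Valiant, L. G. and Vazirani, V. V. NP is as easy as detecting unique solutions. *Theor. Comput. Sci.*, 1986.

Wang, H. A variant to Turing's theory of computing machines. *J. ACM*, 1957.

Weggemans, J. R., et al. Solving correlation clustering with QAOA and a Rydberg qudit system: A full-stack approach. *Quantum*, 2022.

## A. Additional Proofs

### Proof of Lemma 5.1

All operators are restricted to undecided nodes. A *pulse* is U(γ) = exp(−iγ Σ c_{uv}Z_uZ_v). A *local layer* is any product of single-qubit unitaries.

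*Local layers.* The angles γ₂w_u mod 2π can be prescribed for all u simultaneously, up to an error O(n⁻³). For independent weights, this is Kronecker's theorem. For w_u = n^{3u} and integers 0 ≤ h_u < n³, the choice γ₂ = 2π Σ_v h_v n^{−3v−3} gives the angles 2πh_u/n³ up to 2πn⁻³.

Three layers of the ansatz with γ₁ = 0 and β = π/4, −π/4, 0 yield rotations about the z-, y- and z-axes with arbitrary node-dependent angles. By the Euler decomposition, they realize any local layer up to a phase and an error O(n⁻²) in operator norm. A pulse takes one layer.

*Induction.* For a query f with target S and a traceless Hermitian unitary P, write P^f = ∏_{u∈S} P_u^{f(u)}. We claim that some fixed circuit of boundedly many pulses and local layers equals X^f up to a global phase, on all states in which every source of f is in state |0⟩. Conjugating by a local layer on S then gives P^f for every P.

Rule (Q1) and negation need only local layers. For conjunction, (Z^f H^g)² acts on u as ZX = iY if f(u) = g(u) = 1, and as the identity otherwise.

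For (Q3), the product U_S(γ) = X_S U(−γ) X_S U(γ) retains only the edges with exactly one end in S. As S and T are disjoint,

$$U_{S,T}(4\gamma):=X_T\,U_S(-\gamma)\,X_T\,U_S(\gamma)=\exp\Big(-4i\gamma\sum_{u\in S,\,v\in T}c_{uv}Z_uZ_v\Big).$$

Suppose T and the sources of g are in state |0⟩. After X^g, the operator Z_v has the value 1 − 2g(v) for v ∈ T. Hence,

$$U_{S,T}(-\gamma)\,X^g\,U_{S,T}(\gamma)\,X^g=\prod_{u\in S}e^{2i\gamma s(u)Z_u}$$

on these states, and T returns to |0⟩. With one more local layer, we obtain D(φ) = ∏_{u∈S} e^{iφ(s(u)−h′)Z_u} for any φ and h′.

Let f_b = [s ≡ h mod 2^b], so that f₀ = 1. Set h′ = h − 2^{b−1} and φ = π/2^{b+1}, and consider

$$D(\varphi)\,X^{f_{b-1}}\,D(-\varphi)\,X^{f_{b-1}}.$$

It acts on u as the identity if f_{b−1}(u) = 0. Otherwise, it acts as (iZ)^{(s(u)−h′)/2^{b−1}}. The exponent is odd exactly if f_b(u) = 1. So the product is Z^{f_b} up to a phase, and induction on b proves the claim.

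*Execution.* Map |+⟩ to |0⟩ on all nodes, apply X^f, and flip all qubits. The outcome is 0 exactly at the nodes with f(u) = 1. The approximation of local layers changes the probability of this outcome by O(n⁻²). For large n, it is thus the most probable outcome, and nucleus sampling can only increase its probability. ∎

### Proof of Lemma 5.2

*(i)* Consider one trial of a collision test at u. Let N be the set of undecided neighbors of u in T. The node is removed exactly if

$$\sum_{v\ne v'\in N}[v\in B][v'\in B']\equiv1\pmod 2.$$

This never happens if |N| ≤ 1. If |N| ≥ 2, the sum is a non-zero bilinear form over 𝔽₂ and equals 1 with probability at least 1/4. Such a node therefore survives the test with probability at most n⁻⁸.

By a union bound, with probability at least 1 − n⁻⁵, no such node survives any test. Later removals preserve the bound |N| ≤ 1. So 𝒩 is a network, and every undecided node of M_{j,i} has at most one owner.

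After Step 4, all stored bits of all workers in W\* are 1. In Step 5, a worker that obtains 0 loses all its neighbors in M_{j,i}, so its stored bit becomes 0. A worker that obtains 1 loses none. By induction on i, the stored bits are those computed by Π.

*(ii) and (iii)* Let u have degree at least θΔ, let v be any node, possibly u, and condition on u, v ∈ W. Let j be the group of u. Call a neighbor of u *private* if it is not a worker and has no neighbor in W_j other than u. Consider three events.

- The node u and its neighbors in W lie in pairwise distinct groups. The number of these neighbors is dominated by 1 + Bin(Δ, ρ), so this fails with probability O(K²/J).
- At least half of the neighbors of u are private. A neighbor other than v fails to be private with probability at most ρ + (K + 1)/J. By Markov's inequality, the event fails with probability O(K/J) + o(1).
- Every M_{j,i} contains a private neighbor of u. Given the previous event, this fails with probability at most R exp(−θ(ln n)²/2) = o(1).

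If all three hold, u survives Step 1 and its private neighbors survive Step 2.

Assume also the event from (i), and consider a trial of Step 3. With probability 1/2, the non-empty set of nodes owned by u in M_{j,i} has an odd number of elements outside B. In this case, exactly those elements remain. Otherwise, none of the nodes owned by u is removed. So the stored bit becomes 1 with probability at least 1/2 per trial, and it stays 1 afterwards. Thus, u survives Step 4 except with probability o(1).

For large J and n, it follows that u survives and has no neighbor in its own group, with conditional probability at least 1 − θ.

Each node therefore contributes at most θρΔ to the expectation in (ii), either because its degree is below θΔ or by this bound. For (iii), at most θnΔ edges have an end of degree below θΔ, and each lies in G[W] with probability ρ². Each of the at most nΔ/2 other edges lies in G[W] but not in 𝒩 with probability at most 2θρ². ∎

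### Proof of Lemma 5.3

Let C = (c_{uv}). Define matrices in ℝ^{V×k} with rows

$$x_u=\rho^{-1}[u\in W]\,e_{\lambda(u)},\qquad y_u=e_{\mu(u)},\qquad y'_u=\rho^{-1}[u\in W']\,e_{\mu(u)}.$$

Subscripts such as < i denote restriction to the corresponding batches. Let q(z) = Σ_{uv∈E} c_{uv}⟨z_u, z_v⟩, and let Q(z) be the same sum over edges between different batches. Then

$$\operatorname{agr}_G(\mu)=|E^-|+q(y),\qquad\rho^{-2}\,\mathbb E\operatorname{agr}_{G[W]}(\lambda)=|E^-|+\mathbb E\,q(x).$$

The clustering produced agrees with μ outside W ∪ W′ ∪ M. This costs at most Δ𝔼|W ∪ W′ ∪ M| = o(nΔ). Moreover, 𝔼|q − Q| ≤ |E|/m for both x and y. It remains to compare Q(y) with Q(x).

Let g^i = y_{<i} + x_{>i}. Replacing x by y one batch at a time gives

$$Q(y)-Q(x)=\sum_{i=1}^m\sum_{u\in V_i}\langle y_u-x_u,(Cg^i)_u\rangle.$$

Define

$$\mathrm{Est}_i=\sum_{u\in V_i}\sum_a\big|\hat s_a(u)/\rho-(Cg^i)_{u,a}\big|,\qquad \mathrm{Fit}_i=\sum_{u\in V_i}\big(\rho^{-1}[u\in W]-1\big)\max_a(Cg^i)_{u,a}.$$

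Since μ(u) maximizes ŝ_a(u), the i-th term of the sum is at least −2 Est_i − Fit_i.

*Bounding Est_i.* There are three sources of error.

Firstly, we replace y_{<i} by y′_{<i}. For j < i, the labels μ on V_j are independent of W′ ∩ V_j, given the batches. Conditionally on these labels, each entry of C(y′_j − y_j) has mean 0 and variance at most Δ/ρ = Δ²/K. The expected total error is at most mknΔ/√K.

Secondly, (1) omits the nodes of W′ ∩ (W ∪ M) and of W ∖ W\*. Each such node v contributes at most deg(v)/ρ. By the independence of W′ and Lemma 5.2(ii), the expected total is at most (θ + o(1))nΔ.

Thirdly, the residues satisfy |ŝ_a − s_a| ≤ 4s_a²/2^b. The sum Σ_a s_a(u)² is at most the square of the number of neighbors of u in W ∪ W′. This square has expectation at most 6K². As 2^b ≥ K², the expected total error is at most 24n/ρ = 24nΔ/K.

*Bounding Fit_i.* The matrix g^i depends on W ∩ V_i through λ, so we need a uniform bound. Condition on the batches and on W ∖ V_i. Then g^i lies in the fixed set 𝒢 of matrices with 0 ≤ g_{v,a} ≤ ν_v, where

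$$\nu_v=1\text{ on }V_{<i},\qquad\nu_v=0\text{ on }V_i,\qquad\nu_v=\rho^{-1}[v\in W]\text{ on }V_{>i}.$$

Let σ_u and σ_{u,a} be independent uniform signs. Maurer (2016, Corollary 4) shows that, for 1-Lipschitz functions h_u: ℝ^k → ℝ and any class of vector-valued functions f,

$$\mathbb E\sup_f\sum_u\sigma_uh_u(f(u))\le\sqrt2\;\mathbb E\sup_f\sum_{u,a}\sigma_{u,a}f_a(u).$$

We apply symmetrization and then this inequality with h_u = max:

$$\mathbb E\,\mathrm{Fit}_i\le2\sqrt2\;\mathbb E\sup_{g\in\mathcal G}\sum_{u\in V_i,\,a}\sigma_{u,a}\frac{[u\in W]}{\rho}(Cg)_{u,a}\le2\sqrt2\sum_{v,a}\nu_v\,\mathbb E\Big|\sum_{u\in V_i}\sigma_{u,a}c_{uv}\frac{[u\in W]}\rho\Big|.$$

The last expectation is at most √(Δ/ρ) = Δ/√K, and 𝔼ν_v ≤ 1. So 𝔼 Fit_i ≤ 3knΔ/√K. Summing over i proves the lemma. ∎

### Proof of Lemma 5.4

Let δ > 0 be small in terms of η. We call standard Gaussian vectors z, z′ ∈ ℝ^d *r-correlated* if they are jointly Gaussian with cross-covariance rI.

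*A rounding rule.* Choose d such that the normalized inner product of r-correlated vectors is within δ of r with probability at least 1 − δ, for every r ∈ [0, 1]. Partition ℝ^d into k cells, namely small rational boxes and one outer cell. Assign a unit vector to each cell so that, with probability at least 1 − δ, the vector of the cell of z is within δ of z/‖z‖. Let A be the Gram matrix of these vectors.

Any distribution of pairs (σ, r) ∈ {±1} × [0, 1] defines a weighted instance on the cells: Draw (σ, r), draw r-correlated z and z′, and join their cells by an edge of cost σ. The entry of A on this edge is within 3δ of r with probability at least 1 − 3δ.

Delete the edges with entry below −3δ. The matrix (A + 3δ**11**ᵀ)/(1 + 3δ) is feasible for the remaining instance and has value at least 𝔼 val_σ(r) − O(δ). By the definition of α\*, some labeling of the cells has agreement at least α\* 𝔼 val_σ(r) − O(δ).

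There are finitely many labelings. By the minimax theorem, there is thus a random labeling φ whose probability P_σ(r) of agreement is at least α\* val_σ(r) − O(δ) for all σ and all r ∈ [0, 1].

The function P₋₁ is continuous at 0. Choose an integer Λ ≥ 1 such that P₋₁(r) ≥ P₋₁(0) − δ on [−1/Λ, 0], and define

$$\psi_{+1}(r)=r,\qquad\psi_{-1}(r)=\min\{1-r,\;1+\Lambda r\}.$$

These functions are concave and Λ-Lipschitz, and

$$P_\sigma(r)\ge\alpha^*\psi_\sigma(r)-O(\delta)\quad\text{for all }r\in[-1,1].\tag{3}$$

The objects d, k, φ and Λ depend only on δ.

*A penalized relaxation.* The network has maximum degree at most J. For symmetric matrices A indexed by its nodes, let

$$F(A)=\sum_{uv}\psi_{c_{uv}}(A_{uv}),\qquad\Phi(A)=F(A)-2\Lambda J\sum_u\max\{A_{uu}-1,0\}.$$

The function Φ is concave. At every A, it has a symmetric supergradient with half-integer entries, supported on the edges and the diagonal. Each entry is determined by the corresponding entry of A, and all absolute row sums are at most L = 3ΛJ. The co-membership matrix A\* of an optimal clustering has Φ(A\*) = OPT(𝒩).

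For positive semidefinite A, let κ_u = max{1, A_{uu}}. Let Â have unit diagonal and off-diagonal entries A_{uv}/√(κ_uκ_v). Then |A_{uv} − Â_{uv}| ≤ (κ_u + κ_v − 2)/2, which implies

$$F(\hat A)\ge\Phi(A)+\operatorname{tr}A-N.\tag{4}$$

*The iteration.* Let τ = 1/(4L²), T = ⌈(ln n)/τ⌉ and Θ₁ = 0. For i = 1, …, T, write A_i = exp(Θ_i) and proceed as follows.

1. Multiply a Taylor polynomial of exp(Θ_i/2) of degree O(ln n) by a fresh random sign matrix with d′ = O(ln n) columns, scaled by 1/√d′. Call the result B_i, and let Ã_i = B_iB_iᵀ.
2. Let D_i be the supergradient of Φ at Ã_i, and set Θ_{i+1} = Θ_i + τD_i.

The absolute row sums of Θ_i are O(ln n), so the Taylor error can be made smaller than any fixed inverse power of n. A random sign matrix with O(ζ⁻² ln n) columns preserves the squared norms of polynomially many fixed vectors within factors 1 ± ζ, except with inverse-polynomial probability (Achlioptas, 2003). We apply this to the sums and differences of the rows of exp(Θ_i/2). With probability at least 1 − 1/n, for all i, u and v,

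$$|(\tilde A_i-A_i)_{uv}|\le\frac{(A_i)_{uu}+(A_i)_{vv}+1}{8L}.\tag{5}$$

Assume (5). The Golden–Thompson inequality and e^x ≤ 1 + x + x² for |x| ≤ 1 give

$$\operatorname{tr}e^{\Theta_{i+1}}\le\operatorname{tr}A_i+\tau\langle D_i,A_i\rangle+\tfrac\tau4\operatorname{tr}A_i.$$

For every symmetric Θ, we have ⟨Θ, A\*⟩ ≤ tr e^Θ + N ln N − N. To see this, apply xy ≤ e^y + x ln x − x in an eigenbasis of A\*, whose eigenvalues are at most N and sum to N. Taking Θ = Θ_{T+1} and summing the previous inequality over i yields

$$\frac1T\sum_i\langle D_i,A^*-A_i\rangle\le N+\frac1{4T}\sum_i\operatorname{tr}A_i.$$

By concavity and (5),

$$\Phi(A^*)-\Phi(\tilde A_i)\le\langle D_i,A^*-A_i\rangle+\tfrac14\operatorname{tr}A_i+\tfrac N8,\qquad\tfrac12\operatorname{tr}A_i\le\operatorname{tr}\tilde A_i+\tfrac N8.$$

Let A be the average of the Ã_i. Combining these inequalities with the concavity of Φ and with (4) gives

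$$\mathrm{OPT}(\mathcal N)\le\Phi(A)+\operatorname{tr}A+\tfrac54N\le F(\hat A)+\tfrac94N.\tag{6}$$

*The output.* Node u concatenates its rows of B₁, …, B_T and divides by √(Tκ_u), obtaining a vector a_u of norm at most 1. It outputs φ(z_u), where

$$z_u=\Gamma a_u+\sqrt{1-\|a_u\|^2}\;\xi_u.$$

Here, Γ is a shared standard Gaussian matrix with d rows, and the ξ_u are independent standard Gaussian vectors. Then z_u and z_v are Â_{uv}-correlated. The network has at most 2 OPT(𝒩) edges. So by (3) and (6), the expected agreement is at least (α\* − O(δ)) OPT(𝒩) − 9N/4.

*The length.* All random choices are supplied as prescribed bits. Node u stores its rows of Θ_i and B_i, and reads the numbers of its neighbors bit by bit through instructions of type 3.

Taking d′ to be a square, the iteration can be carried out exactly. It uses O((ln n)³) arithmetic operations per node, on integers of O(ln n · ln ln n) bits. With schoolbook arithmetic, this takes o((ln n)⁶) instructions.

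The output step needs only O((ln n)²) operations with O(ln n) binary digits. Since z_u is standard Gaussian and the cells are fixed boxes, this truncation changes each label with probability o(1). The truncation and the failure of (5) together cost o(JN) ≤ N agreements for large n. Choosing δ small enough completes the proof. ∎
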